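# VOLUME GROWTH AND THE ROUND COMPLEXITY OF DECOMPOSABLE QUADRATIC PROGRAMMING WITH RANDOMLY PLACED DATA AND A STRONGLY CONVEX SUM

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many communication rounds a network needs to minimize an average of quadratic functions over a common convex set, when the functions are arbitrary but are dealt to the agents in random order. The local Hessians have norm at most 1 and may be indefinite, and their average is at least $I/\kappa$. Under adversarial placement, the known worst-case cost is $D\sqrt\kappa$, where $D$ is the diameter. We give an algorithm that, on any known connected graph and up to polylogarithmic factors, needs $D+\sqrt\kappa\,\max_{r\le D}(r+1)/|B(r)|^{1/\nu}$ rounds. Here $B(r)$ is the ball of radius $r$ about a chosen root, with $\nu=2$ for convex local objectives and $\nu=4$ in general. On graphs whose balls of equal radius have comparable sizes, we prove a lower bound that matches up to such factors. It holds in polynomially large dimension for all randomized algorithms with unrestricted messages and polynomially many gradient evaluations. On grids, $D$ and $\sqrt\kappa$ therefore add from grid dimension two onward for convex local objectives, but only from dimension four onward for nonconvex ones.

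**Keywords:** Decomposable quadratic programming, nonconvex local objectives, multi-agent network, random placement, communication complexity

## 1 Introduction

In a decomposable quadratic program, every agent of a network holds one term of the objective. The individual terms may be nonconvex even when their sum is strongly convex. Zhao and Liu [1] showed that coupling can compensate for this. Their continuous-time network converges when $2Q+C^TC+L\succ0$, where $Q$, $C$ and $L$ are the block objective, constraint and Laplacian matrices. Two questions follow. How far must an agent reach into the network to repair its curvature, and how much communication does the repair cost?

When an adversary places the data, the whole network is involved at every step. In [2], order $D\sqrt\kappa$ rounds per digit of accuracy are shown to suffice, and to be necessary in general for methods that stay in the span of the gradients. Gossip methods with a similar product rate allow nonconvex local objectives [3] and affine constraints [4]. Similarity between local Hessians improves the condition number [5, 6, 7], but on general graphs the resulting rate is still multiplied by a network factor [8]. Randomly partitioned data are treated in [9] for machines coordinated by a server. For stochastic gradient methods, [10, 11] show that the number of nearby agents can matter more than the spectral gap. We know of no earlier determination of the accelerated rate on a graph with randomly placed data.

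We show that in this setting the rate is governed by volume growth. For a root $o$, put

$$\chi_\nu=\max_{0\le r\le D}\frac{r+1}{|B(o,r)|^{1/\nu}}. \tag{1}$$

For a strongly convex sum and a common constraint set, $D+\chi_\nu\sqrt\kappa$ rounds suffice on every connected graph, up to polylogarithmic factors (Theorem 4). The exponent is $\nu=2$ for convex local objectives and $\nu=4$ otherwise. If balls of equal radius have comparable sizes, this is optimal up to such factors, in polynomially large dimension and with polynomially many gradient evaluations (Theorem 8). On a planar grid, for example, $D\sqrt\kappa$ becomes $D+\sqrt\kappa$ in the convex case and $D+\sqrt{D\kappa}$ in the nonconvex case.

The algorithm uses statistical preconditioning [5, 6] at all distances simultaneously, and a fractional momentum term absorbs the delays. Its analysis uses a multiplier of Zames–Falb type [12, 13]. The lower bound hides the chain function of [2, 7] behind random rotations and noise. Our use of information inequalities for adaptive matrix-vector queries follows the idea of [14].

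Section 2 formulates the problem and revisits the condition of [1]. Section 3 gives the algorithm and Section 4 the lower bound. Section 5 treats grids, and Section 6 concludes.

## 2 Distributed Optimization with Random Placement

### 2.1 Problem Formulation

Consider

$$\text{minimize } F(y)=\frac1m\sum_{i=1}^m f_i(y),\qquad\text{subject to } y\in\Omega, \tag{2}$$

where $m\ge2$, $f_i(y)=y^TQ_iy/2+q_i^Ty$, and $\Omega\subseteq\mathbb R^n$ is nonempty, closed and convex. The matrices $Q_i$ are symmetric, with

$$\|Q_i\|\le1,\qquad \bar Q=\frac1m\sum_iQ_i\succeq\mu I,\qquad \kappa=1/\mu\ge1 .$$

We call this class $\mathcal P_4$. Its subclass with all $Q_i\succeq0$ is $\mathcal P_2$. The solution is denoted by $y^*$.

The $m$ functions are assigned to the $m$ agents of a connected undirected graph by a uniformly random permutation. From then on, $f_i$ denotes the function held by agent $i$. The graph, $\Omega$, $\kappa$, the class and a starting point $y_0\in\Omega$ are known to all agents. An agent accesses its function only by evaluating the gradient.

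An algorithm with $T$ *rounds* has $T+1$ phases of local computation, separated by exchanges of messages between neighbors. It *attains accuracy* $\varepsilon$ on a class if, for every problem in the class, with probability at least $0.9$ every agent outputs a point $\hat y$ with $|\hat y-y^*|\le\varepsilon|y_0-y^*|$.

**Remark 2.1** *Common equality constraints can be eliminated, so $\bar Q$ need only be positive definite on their null space. After scaling, this covers the example of [1]. Constraints that differ between agents are not treated here.*

### 2.2 Convexification by Nearby Agents

For a set $S$ of agents, let $Q_S=|S|^{-1}\sum_{i\in S}Q_i$. Let $\Sigma=m^{-1}\sum_iQ_i^2$. Then $\Sigma\preceq I$, and in $\mathcal P_2$ also $\Sigma\preceq\bar Q$. We use the following form of the matrix Bernstein inequality.

**Lemma 1** *Fix a nonempty set $S$, $0<s\le1/2$ and $u>0$. With probability at least $1-2ne^{-u}$,*

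$$\pm(Q_S-\bar Q)\preceq s\Sigma+\frac{u}{s|S|}I .$$

**Proof** Fix a sign, and let $X=\pm(Q_i-\bar Q)$ with $i$ uniform. Since $\|sX\|\le1$, we have $\mathbb Ee^{sX}\preceq I+s^2\Sigma$, so $\log\mathbb Ee^{sX}\preceq s^2\Sigma$. By (B1) in the Appendix, $|S|$ independent copies satisfy

$$\mathbb E\operatorname{tr}\exp\Big(s\sum_kX_k-|S|s^2\Sigma\Big)\le n .$$

The trace exponential is convex, so by (B2) the same bound holds without replacement. Apply Markov's inequality for each sign. $\square$

It follows that the condition of [1] needs only polylogarithmic coupling. Let $Q=\operatorname{blkdiag}\{Q_i\}$, and let $L$ be the unit-weight Laplacian tensored with $I_n$.

**Corollary 2** *Let $b=\lceil16\kappa^2\ln(20mn)\rceil$. For every problem in $\mathcal P_4$ and every connected graph, with probability at least $0.9$ we have $Q+kL\succ0$ for all $k>120\kappa b^2$.*

**Proof** Traverse a spanning tree depth first. List vertices of even depth at their first visit and the others at their last. Consecutive vertices are at most three steps apart, and each edge is traversed twice. In this order, $\sum_i|x_{i+1}-x_i|^2\le6x^TLx$.

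Cut the list into blocks of sizes between $b$ and $2b$, or use a single block if $m<b$. Lemma 1 with $s=\mu/4$ gives $Q_S\succeq\mu I/2$ for all blocks with probability at least $0.9$. In a block with mean $\bar x$, let $h^2=\sum_{i\in S}|x_i-\bar x|^2$. Then

$$\sum_{i\in S}x_i^TQ_ix_i\ge\frac\mu2|S||\bar x|^2-2\sqrt{|S|}\,|\bar x|h-h^2\ge\frac\mu4|S||\bar x|^2-5\kappa h^2 .$$

Moreover, $h^2$ is at most $4b^2$ times the sum of $|x_{i+1}-x_i|^2$ within the block. Summing over the blocks proves the claim. $\square$

## 3 Distributed Algorithm and Convergence Analysis

### 3.1 Model Description

Choose a root $o$ and let $J=\lceil\log_2(D+1)\rceil$. For $0\le j\le J$, put $B_j=B(o,2^j-1)$ and $\tau_j=2^{j+1}$. Let $F_j$ be the average of the $f_i$ over $B_j$, with $F_{-1}=0$. Define

$$g_j=\nabla F_j-\nabla F_{j-1},$$

and let $\Delta_j$ be the Jacobian of $g_j$. Then $\sum_jg_j=\nabla F$ and $\sum_j\Delta_j=\bar Q$.

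The parameters are $M\ge1$, $0<\alpha\le1/4$ and $\theta=1-\beta\in(0,1)$. Define $a_s$ by $(1-z)^{1-2\alpha}=1-\sum_{s\ge1}a_sz^s$. These coefficients are nonnegative and sum to 1. Set $y_t=y_0$ for $t\le0$. For $t\ge1$, the root computes

$$\begin{cases}\hat g_t=\displaystyle\sum_{j=0}^J\big[2g_j(y_{t-\tau_j})-g_j(y_{t-2\tau_j})\big],\\[2mm] y_t=\phi\Big(y_{t-1}+\displaystyle\sum_{s\ge1}a_s\theta^s(y_{t-s}-y_{t-s-1})-\hat g_t/M\Big),\end{cases} \tag{3}$$

where $\phi$ is the projection onto $\Omega$. Each correction $g_j$ is extrapolated linearly across its delay. Distant corrections arrive late, but Lemma 1 makes their Jacobians small.

One iteration takes one round. The root computes $y_t$ in phase $t$ and sends it down a breadth-first tree. In phase $t-h$, an agent at depth $h$ knows all iterates up to $y_{t-2h}$. Its share of $\hat g_t$ involves only indices $j$ with $\tau_j>2h$, so that share is available. The agent adds the shares received from its children and sends the sum to its parent.

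Thus each round uses one gradient evaluation per agent and one vector in each direction of each tree edge. Starting this pipeline and distributing the answer take $2D$ further rounds.

### 3.2 Convergence Analysis for a Given Placement

**Theorem 3** *Let $\eta=\alpha/(24(J+1))$. Suppose that $\pm\Delta_j\preceq\eta\bar Q+\delta_jI$ with $\delta_j\ge0$ for all $j$, and that*

$$M\ge\frac{12}\alpha\sum_j\tau_j^2\delta_j,\qquad \beta\le\min\Big\{\frac1{2\tau_J},\ \frac\alpha6\sqrt{\frac\mu M}\Big\},\qquad(\beta/2)^\alpha\ge\frac12 . \tag{4}$$

*Then the iterates of (3) satisfy $|y_t-y^*|\le\beta^{-4}(1-\beta)^{t/2}|y_0-y^*|$.*

**Proof** Let $d=y_0-y^*$. Put $e_t=y_t-y^*$ for $t\ge1$ and $e_t=0$ otherwise. We let power series in $z$ act on sequences, with $z$ the unit delay, and write $\zeta=1-\theta z$. Fix $T$, and use the inner product $\langle v,w\rangle=\sum_{t=1}^T\theta^{-t}v_t^Tw_t$ and its norm. Note that $\theta^{\tau_J}\ge1/2$.

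By (3), there are vectors $h_t$ in the normal cone of $\Omega$ at $y_t$ such that

$$(H(z)e)_t+\nabla F(y^*)+h_t=\xi_t,\qquad t\ge1, \tag{5}$$

where

$$H(z)=M(1-z)\zeta^{1-2\alpha}I+\bar Q-\sum_j(1-z^{\tau_j})^2\Delta_j .$$

The term $\xi_t$ comes from the initial condition. It is the coefficient of $z^t$ in $Mz\zeta^{1-2\alpha}d$, minus $\sum_j(2\cdot\mathbf 1_{t\le\tau_j}-\mathbf 1_{t\le2\tau_j})\Delta_jd$. Since $\|\Delta_j\|\le2$ and $J+1\le\tau_J$,

$$\|\xi\|\le(3M+6\tau_J^2)|d| . \tag{6}$$

Write $\omega=\zeta^{1-\alpha}=1-\sum_{s\ge1}b_s\theta^sz^s$, where $b_s\ge0$ and $\sum_sb_s=1$. Let $w=\omega e$. The point $y_t-w_t$ is a convex combination of $y^*$ and earlier iterates, so $h_t^Tw_t\ge0$. Optimality gives $\nabla F(y^*)^Te_t\ge0$, and hence

$$\sum_{t=1}^T\theta^{-t}\nabla F(y^*)^Tw_t=\sum_{t=1}^T\theta^{-t}\Big(1-\sum_{s\le T-t}b_s\Big)\nabla F(y^*)^Te_t\ge0 .$$

Pairing (5) with $w$ therefore gives

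$$\langle\omega^{-1}Hw,w\rangle\le\langle\xi,w\rangle . \tag{7}$$

We estimate $\omega^{-1}H$ on the circle $|z|=\theta^{-1/2}$. There $\operatorname{Re}\zeta>0$, $\beta/2\le|\zeta|\le2$ and $|1-z|=|z||\zeta|$. Take a unit vector $x\in\mathbb C^n$ and put $q=x^*\bar Qx\ge\mu$. Since $1-z=\zeta-\beta z$,

$$x^*Hx=M\omega^2+q-R_1-R_2,$$

where $R_1=M\beta z\zeta^{1-2\alpha}$ and $R_2=\sum_j(1-z^{\tau_j})^2x^*\Delta_jx$.

For the main term, $|\arg\omega|\le(1-\alpha)\pi/2$ gives

$$\operatorname{Re}\frac{M\omega^2+q}{\omega}\ge\alpha\,\frac{M|\omega|^2+q}{|\omega|}.$$

For $R_1$, we have $|\zeta|^{-\alpha}\le2$, so by (4)

$$|R_1|\le3M\beta|\omega|\le\frac\alpha2\sqrt{M\mu}\,|\omega|\le\frac\alpha4(M|\omega|^2+q).$$

For $R_2$, the bound $|z|^{\tau_j}\le\sqrt2$ gives both $|1-z^{\tau_j}|^2\le6$ and $|1-z^{\tau_j}|^2\le2\tau_j^2|\zeta|^2\le3\tau_j^2|\omega|^2$. Therefore

$$|R_2|\le6(J+1)\eta q+3|\omega|^2\sum_j\tau_j^2\delta_j\le\frac\alpha4(M|\omega|^2+q).$$

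Together these show that $\operatorname{Re}(x^*\omega^{-1}Hx)\ge\alpha\sqrt{M\mu}\ge6\beta M$.

Both $\omega^{-1}H$ and $\omega^{-1}$ are analytic for $|z|<1/\theta$. Setting $w_t=0$ for $t>T$ changes no value up to time $T$. Parseval's identity and (7) now give $6\beta M\|w\|\le\|\xi\|$, and Parseval's identity also gives $\|e\|\le2\|w\|/\beta$. By (6),

$$\theta^{-T/2}|e_T|\le\|e\|\le\beta^{-2}(1+2\tau_J^2)|d|\le\beta^{-4}|d| . \qquad\square$$

### 3.3 Convergence Analysis for Random Placement

**Theorem 4** *Let $\nu\in\{2,4\}$, $0<\varepsilon<1$ and $\Lambda=\ln(2mn\kappa)$. On every connected graph and for every root, algorithm (3) with suitable parameters attains accuracy $\varepsilon$ on $\mathcal P_\nu$ in*

$$O\Big(\big(D+\Lambda^{7/2}\chi_\nu\sqrt\kappa\big)\big(\Lambda+\ln(1/\varepsilon)\big)\Big)$$

*rounds, with an absolute implied constant.*

**Proof** Let $\alpha=1/(c_0\Lambda)$ for a large absolute constant $c_0$. Take $\eta$ as in Theorem 3 and $u=\ln(20n(J+1))$. Apply Lemma 1 to each $B_j$, using $s=\eta/2$ if $\nu=2$ and $s=|B_j|^{-1/2}/2$ if $\nu=4$. With probability at least $0.9$,

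$$\pm(Q_{B_j}-\bar Q)\preceq\frac\eta2\bar Q+\frac{2u}\eta|B_j|^{-2/\nu}I\quad\text{for all }j .$$

We may then take $\delta_0=1$ and $\delta_j=4u\eta^{-1}|B_{j-1}|^{-2/\nu}$ for $j\ge1$. By (1), $\tau_j^2\delta_j\le64u\chi_\nu^2/\eta$. Choose

$$M=\frac{768(J+1)u\chi_\nu^2}{\alpha\eta},\qquad\beta=\min\Big\{\frac1{2\tau_J},\ \frac\alpha6\sqrt{\frac\mu M}\Big\}.$$

Since $\chi_\nu\le m$, we have $\ln(2/\beta)=O(\Lambda+\ln c_0)$. The last condition in (4) thus holds when $c_0$ is large. Finally, $1/\beta=O(D+\Lambda^{7/2}\chi_\nu\sqrt\kappa)$, and Theorem 3 gives the result. $\square$

## 4 Lower Bound and Optimality

Let $V(r)=\max_i|B(i,r)|$.

**Theorem 5** *There is an absolute constant $c_1$ with the following property. Let $\nu\in\{2,4\}$, $K\ge1$ and $n\ge(2mK\kappa)^{c_1}$, and let $\Omega=\mathbb R^n$ and $y_0=0$. Suppose that an algorithm with $T$ rounds and at most $K$ gradient evaluations per agent attains accuracy $1/5$ on $\mathcal P_\nu$. Then, for every integer $r\ge0$ with $V(r)\le m/2$,*

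$$T\ge(r+1)\max\Big\{1,\ \frac{\sqrt\kappa}{c_1\ln(2m\kappa)\,V(r)^{1/\nu}}\Big\}. \tag{8}$$

*The algorithm may use shared randomness, arbitrary local computation and messages of arbitrary size.*

Some limit on evaluations is necessary, since otherwise each agent could learn and broadcast its whole matrix. We fix $r$ and write $V=V(r)$.

We first show that $T\ge r+1$. Take $Q_i=I$ and independent standard Gaussian vectors $q_i$. If $T\le r$, an agent's output depends on at most half of these vectors. Given those, $y^*$ is Gaussian with covariance $sI$ for some $s\ge1/(2m)$. For large $n$, with probability close to 1, the squared error is at least $n/(4m)$ while $|y^*|^2\le2n/m$. Accuracy $1/5$ is then not attained.

### 4.1 The Hard Problems

Split the variable into *layers* $x_0,\dots,x_N\in\mathbb R^p$, where $p=\lfloor n/(N+1)\rfloor$. Unused coordinates receive only the term $\mu|x|^2$ below and are ignored. *Link* $t$ joins layers $t-1$ and $t$.

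Let $U_1,\dots,U_N$ be independent Haar orthogonal matrices. Fix a unit vector $u_0$ and put $u_t=U_tu_{t-1}$. Define

$$f_i(x)=\mu|x|^2-u_0^Tx_0+\sum_{t=1}^N\Big[\frac{\lambda_{it}}2|x_t-U_tx_{t-1}|^2-x_t^TG_{it}x_{t-1}\Big], \tag{9}$$

$$G_{it}=\sigma_0W_{it}+\sigma_1\Big(W'_{it}-\frac1m\sum_jW'_{jt}\Big),\qquad\sigma_0=\frac\mu{1000}.$$

All entries of the $p\times p$ matrices $W_{it},W'_{it}$ are independent $\mathcal N(0,1/p)$ variables. The remaining parameters depend on the class.

- For $\nu=4$, let $\sigma_1=1/50$ and $\lambda_{it}=1/(500\sqrt V)$.
- For $\nu=2$, let $\sigma_1=0$. Independently for each link, give weight $\lambda_{it}=1/8$ to a uniformly random set of $\lfloor m/(2V)\rfloor$ agents, and weight 0 to the others.

The law of $(f_1,\dots,f_m)$ is invariant under permutations, so random placement preserves it. The mean weight $\bar\lambda=m^{-1}\sum_i\lambda_{it}$ is deterministic and independent of $t$, and it lies in $[V^{-2/\nu}/500,\,1/8]$.

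If $\bar\lambda\kappa<32$, then (8) follows from $T\ge r+1$. Assume therefore that $\bar\lambda\kappa\ge32$, and take $N=\lfloor\sqrt{\bar\lambda\kappa/2}\rfloor-1$.

We count the output as one more gradient query and increase $K$ by one. Choose an integer $\ell=O(\ln(2m\kappa))$ and then $c_1$ large enough that

$$\gamma:=\frac{4mK(N+1)}p+\frac m{4\sigma_0^2}\Big(2^{1-\ell}+\frac{36K}p\Big)\le\frac1{20N}, \tag{10}$$

and that $mK(N+1)\le p/2-1$, $mN2^{-\ell}\le1/20$ and $2mNe^{-p/2}\le1/20$.

Let $\mathcal A$ be the event that all $W_{it},W'_{it}$ have norm at most 3. By (B3), it has probability at least $0.95$. On $\mathcal A$,

$$\|Q_i\|\le2\mu+\tfrac12+6\sigma_0+12\sigma_1\le1,\qquad \bar Q\succeq(2\mu-6\sigma_0)I\succeq\mu I .$$

For $\nu=2$, also $Q_i\succeq0$. So on $\mathcal A$ the problem belongs to $\mathcal P_\nu$.

For $\nu=2$, call the weights *good* if every ball of radius $r$ has, among any $\ell$ consecutive links, one link on which all its weights vanish. A given ball has a nonzero weight on a given link with probability at most $1/2$. Hence the weights are good with probability at least $0.95$. For $\nu=4$, we call them good in all cases.

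Without the $G_{it}$, the solution is $x^\circ=(\psi_tu_t)_t$, where

$$2\mu\sum_{s\ge0}\psi_s=1,\qquad\bar\lambda(\psi_{t-1}-\psi_t)=2\mu\sum_{s\ge t}\psi_s\quad(t\ge1).$$

The $\psi_t$ are thus positive and decreasing, and $\psi_0-\psi_N\le\mu N(N+1)\psi_0/\bar\lambda\le\psi_0/2$. On $\mathcal A$, the noise changes $\bar Q$ by at most $6\sigma_0$ in norm. Consequently

$$\psi_0/2\le\psi_t\le\psi_0,\qquad|y^*-x^\circ|\le0.006|x^\circ| . \tag{11}$$

We make the weights public and put $A_{it}=\lambda_{it}U_t+G_{it}$. A query of agent $i$ at $x$ is answered with all the vectors $A_{it}x_{t-1}$ and $A_{it}^Tx_t$. These determine $\nabla f_i(x)$.

### 4.2 Information Passing through One Link

Below, $p/2+1\le p'\le p$, and $P_Y$ is the orthogonal projection onto a subspace $Y$.

**Lemma 6** *Let $U$ be Haar orthogonal on $\mathbb R^{p'}$ and let $u$ be a fixed unit vector. For $i\in S$, let $A_i=\lambda_iU+\sigma W_i$, where $\sigma>0$ and the $W_i$ have independent $\mathcal N(0,1/p)$ entries. An adaptive randomized procedure requests at most $K$ pairs $(A_iv,A_i^Tv')$ for each $i$ and returns a subspace $Y$ of dimension at most $k$. Let $P_i$ and $P_i'$ project onto the spans of its vectors $v$ and $v'$ for index $i$. Then*

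$$\mathbb E|P_YUu|^2\le\frac{4k}p+\frac{16}{\sigma^2}\sum_{i\in S}\lambda_i^2\Big(\mathbb E|P_iu|^2+\mathbb E|P_i'Uu|^2+\frac{4K}p\Big).$$

**Proof** Let $u'$ be an independent uniform unit vector in $u^\perp$. The reflection $R=I-(u-u')(u-u')^T$ exchanges $u$ and $u'$. The matrix $\tilde U=UR$ is Haar and independent of $u'$, and $Uu=\tilde Uu'$.

Let $\mathbb P$ be the joint law of $U$, $u'$ and the run of the procedure. Let $\tilde{\mathbb P}$ be the law when the answers use $\tilde U$ in place of $U$. Under $\tilde{\mathbb P}$, given $\tilde U$ and the run, $Uu$ is uniform on the unit sphere of a space of dimension $p'-1$.

Write this vector as $g/|g|$ with $g$ standard Gaussian in that space. Jensen's inequality in the variable $|g|^2$ gives

$$\tilde{\mathbb E}\exp\Big(\frac{p'-1}4|P_YUu|^2\Big)\le\tilde{\mathbb E}\exp\big(|P_Yg|^2/4\big)\le2^{k/2}.$$

By (B4),

$$\frac{p'-1}4\,\mathbb E|P_YUu|^2\le\operatorname{KL}(\mathbb P\,\|\,\tilde{\mathbb P})+\frac k2 . \tag{12}$$

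Every answer consists of linear measurements of some $A_i$. Orthonormalize these successively in the Frobenius inner product. Given $U$, $u'$ and the past, each new measurement is Gaussian with variance $\sigma^2/p$ under both laws. The chain rule gives

$$\operatorname{KL}(\mathbb P\,\|\,\tilde{\mathbb P})=\sum_i\frac{p\lambda_i^2}{2\sigma^2}\,\mathbb E\|\Pi_i(U-\tilde U)\|_F^2,$$

where $\Pi_iZ=ZP_i+P_i'Z(I-P_i)$ is the projection onto the measured space. Since $U-\tilde U=U(u-u')(u-u')^T$,

$$\|\Pi_i(U-\tilde U)\|_F^2\le4\big(|P_iu|^2+|P_i'Uu|^2+|P_iu'|^2+|P_i'Uu'|^2\big).$$

Under $\mathbb P$, the vector $u'$ is independent of $U$ and the run. The last two squared norms therefore have expectation at most $K/(p'-1)$ each. Substitute into (12) and use $p'-1\ge p/2$. $\square$

### 4.3 Progress in $r$ Rounds

**Lemma 7** *Consider the query model of Section 4.1 with fixed good weights, layers $\mathbb R^{p'}$, and between $\ell+1$ and $N$ links. The entries of $W_{it},W'_{it}$ keep variance $1/p$. Run any algorithm with at most $r$ rounds and $K$ queries per agent. Take the components of all queries in layers $t\ge\ell+1$, transport them to layer $\ell+1$ by the matrices $U_t^T$, and let $Y$ be their span. Then $\mathbb E|P_Yu_{\ell+1}|^2\le\gamma$.*

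**Proof** Let $P_{it}$ project onto the span of the layer-$t$ components of the queries of agent $i$. Put $\rho_t=\max_i\mathbb E|P_{it}u_t|^2$. We claim that

$$\rho_\ell,\ \rho_{\ell+1}\le2^{-\ell}+16K/p . \tag{13}$$

Number the phases from 0. The queries of agent $i$ can be reproduced by simulating each $j\in S=B(i,r)$ through phase $r-\operatorname{dist}(i,j)$. This simulation makes only queries that also occur in the real run.

For $\nu=2$, some link $a\le\ell$ has zero weight throughout $S$. Given the other rotations, the queries of $i$ are independent of $U_a$. For $t\ge\ell$, the vector $u_t$ is then uniform and independent of these queries. Hence $\rho_t\le K/p'$.

For $\nu=4$, consider one matrix entry of the centered noise on $S$. Its covariance across agents is $\sigma_1^2(I-\mathbf 1\mathbf 1^T/m)/p$. This is at least $\sigma_1^2I/(2p)$, because $|S|\le m/2$. So the noise on $S$ is distributed as independent noise of level $\sigma=\sigma_1/\sqrt2$ plus an independent remainder.

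Condition on that remainder and on all links other than $t$. This fixes $u_{t-1}$. Apply Lemma 6 to the simulation, with the range of $P_{it}$ as the returned subspace. Since $16V\lambda_{it}^2/\sigma^2\le1/3$, averaging gives

$$\rho_t\le\frac{4K}p+\frac13\Big(\rho_{t-1}+\rho_t+\frac{4K}p\Big).$$

Thus $\rho_t\le\rho_{t-1}/2+8K/p$, and (13) follows from $\rho_0\le1$.

Finally, apply Lemma 6 to link $\ell+1$ and all $m$ agents, with $\sigma=\sigma_0$. Condition on the other links and on the centered noise, so that $Y$ is determined by the run. We have $\dim Y\le mK(N+1)$ and $\lambda_{it}\le1/8$. With (13), the resulting bound is $\gamma$. $\square$

### 4.4 Proof of Theorem 5

Fix good weights and the random coins of the algorithm. Divide its phases into $E=\lceil(T+1)/(r+1)\rceil$ *epochs* of at most $r+1$ phases each. Suppose that $E(\ell+1)\le N/2$, and put $t_e=e(\ell+1)$.

After epoch $e$, we define subspaces $O_t$ for $t\ge t_e$, starting from $O_t=\{0\}$ at $e=0$. They form the smallest family such that

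- $O_t$ contains its previous value and the layer-$t$ components of all queries so far;
- $O_t=U_tO_{t-1}$ for $t>t_e$.

Their common dimension is at most $mK(N+1)$. The number $s_e=|P_{O_t^\perp}u_t|^2$ does not depend on $t\ge t_e$.

We now reveal to all agents the past queries and answers, and all data of the links $t\le t_e$. For $t>t_e$, we reveal $U_t$ and every $G_{it}$ on $O_{t-1}$, and every $G_{it}^T$ on $O_t$.

For the links $t>t_e$, this record can be generated by successive evaluations of $U_t$, $U_t^T$, $(G_{it})_i$ and $(G_{it}^T)_i$. Each evaluation is at a vector of $O_{t-1}$ or $O_t$, respectively, that is determined by earlier results. A Haar matrix conditioned on such evaluations is Haar between the orthogonal complements. The unobserved blocks of the Gaussian matrices keep their joint law. Hence, given the record, the compressions of $U_t$ and $G_{it}$ to maps $O_{t-1}^\perp\to O_t^\perp$ form an instance of the model in Lemma 7.

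The other blocks of $A_{it}$ are known, so each query in the next epoch reduces to a query to this compressed instance. Its starting vector is the known vector $P_{O_{t_e}^\perp}u_{t_e}$, of squared length $s_e$. The epoch enlarges $O_{t_{e+1}}$ by exactly the subspace $Y$ of Lemma 7. Therefore $\mathbb E(s_e-s_{e+1})\le\gamma$.

Since $s_0=1$, (10) gives $\mathbb E(1-s_E)\le1/20$. Thus $s_E\ge1/2$ with probability at least $0.9$. The output $\hat y$ was counted as a query, so its layer-$t$ component lies in $O_t$ for all $t\ge N/2$. By (11), when $s_E\ge1/2$,

$$|\hat y-x^\circ|^2\ge\sum_{t\ge N/2}\psi_t^2s_E\ge\frac{(N+1)\psi_0^2}{16}\ge\frac{|x^\circ|^2}{16}.$$

On $\mathcal A$, this implies $|\hat y-y^*|>|y^*|/5$. With probability at least $0.8$, the problem therefore lies in $\mathcal P_\nu$ and the algorithm fails on it. This contradicts the assumed accuracy.

It follows that $E>N/(2(\ell+1))$. Since $T\ge r+1$, we have $E\le2T/(r+1)$, and so $T\ge(r+1)N/(4(\ell+1))$. Finally, $N\ge\sqrt{\bar\lambda\kappa/8}$ and $\bar\lambda\ge V^{-2/\nu}/500$ give (8). $\square$

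### 4.5 Matching the Two Bounds

Call a graph *$c$-homogeneous* if $|B(i,r)|\le c|B(j,r)|$ for all $i,j,r$. Vertex-transitive graphs are 1-homogeneous. Paths and cubic grids of fixed dimension are $O(1)$-homogeneous.

**Theorem 8** *On a $c$-homogeneous graph, every algorithm as in Theorem 5 needs*

$$T\ge c'\Big(D+\frac{\chi_\nu\sqrt\kappa}{\ln(2m\kappa)}\Big)$$

*rounds, where $c'>0$ depends only on $c$. In particular, let $K$ and then $n$ be sufficiently large fixed powers of $2m\kappa$. The optimal number of rounds for accuracy $1/5$ on $\mathcal P_\nu$ is then $D+\chi_\nu\sqrt\kappa$, up to factors polylogarithmic in $m\kappa$.*

**Proof** Let $r_0$ be the largest radius with $V(r_0)\le m/2$. Every ball of radius $r_0+1$ has more than $m/(2c)$ vertices. At least $(D+1)/(2r_0+3)$ disjoint such balls can be centered on a geodesic of length $D$. Hence $D+1\le6c(r_0+1)$, and

$$\chi_\nu\le6c^{1+1/\nu}\max_{r\le r_0}\frac{r+1}{V(r)^{1/\nu}} .$$

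Theorem 5 gives the lower bound. Theorem 4 gives the upper bound, with one gradient evaluation per agent in each round. $\square$

## 5 Illustrative Example

Consider a periodic cubic grid of fixed dimension $k$. Its balls have size of order $(r+1)^k$ for $r\le D$, so $\chi_\nu$ is of order $\max\{1,D^{1-k/\nu}\}$. In the setting of Theorem 8, the optimal numbers of rounds are as follows, up to polylogarithmic factors.

| Network | Convex local objectives | Nonconvex local objectives |
|---|---|---|
| Ring | $D+\sqrt{D\kappa}$ | $D+D^{3/4}\sqrt\kappa$ |
| Grid, $k=2$ | $D+\sqrt\kappa$ | $D+\sqrt{D\kappa}$ |
| Grid, $k=3$ | $D+\sqrt\kappa$ | $D+D^{1/4}\sqrt\kappa$ |
| Grid, $k\ge4$ | $D+\sqrt\kappa$ | $D+\sqrt\kappa$ |

For comparison, the method of [2] uses order $D\sqrt\kappa$ rounds on each of these networks when $\|\bar Q\|$ is of order 1.

On the ring, $D$ is of order $m$. The two entries then coincide with the gradient counts for finite sums with convex [15] and nonconvex [16] terms. Those methods draw a fresh random term at each step, and reaching such a term on a ring takes order $m$ rounds.

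## 6 Conclusion

For randomly placed quadratic data with a strongly convex sum, we determined the round complexity on homogeneous graphs up to polylogarithmic factors, in the regime of Theorem 8. It is governed by the growth of balls, and local nonconvexity raises the critical growth exponent from two to four. The algorithm uses a known spanning tree and stores past iterates. Matching bounds on inhomogeneous graphs, private constraints and nonquadratic objectives are left open.

## Appendix

### A. Graphs and Projection

The ball $B(i,r)$ consists of the vertices at graph distance at most $r$ from $i$, and radii are integers. The diameter $D$ is the largest distance between two vertices. The projection $\phi$ onto $\Omega$ satisfies $(v-\phi(v))^T(\phi(v)-y)\ge0$ for all $y\in\Omega$. Equivalently, $v-\phi(v)$ lies in the normal cone at $\phi(v)$.

### B. Probabilistic Tools

**(B1)** [17] For a fixed symmetric matrix $H$ and a bounded random symmetric matrix $X$, $\mathbb E\operatorname{tr}e^{H+X}\le\operatorname{tr}\exp(H+\log\mathbb Ee^X)$.

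**(B2)** [18, 19] For samples from a finite list of matrices, the expectation of a convex function of the sum is no larger without replacement than with replacement.

**(B3)** [20] A $p\times p$ matrix $W$ with independent $\mathcal N(0,1/p)$ entries satisfies $\mathbb P(\|W\|>3)\le e^{-p/2}$.

**(B4)** [21] For probability laws $\mathbb P,\tilde{\mathbb P}$ and a bounded variable $Z$, $\mathbb EZ\le\operatorname{KL}(\mathbb P\,\|\,\tilde{\mathbb P})+\ln\tilde{\mathbb E}e^Z$.
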